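# A short proof of adaptive posterior consistency in a Bayesian sparse factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Ohn, Lin and Kim that the posterior under their adaptive spike and slab prior recovers the dimensionality of a sparse factor model. The proof changes measure on the joint law of the parameter and the data, and then examines the sample covariance matrix on one fixed set of coordinates. It needs no test functions, no lower bound for the marginal likelihood, no union bound over supports and no contraction theorem for the full covariance matrix. The constants in the theorem become explicit. We also show that the sparsity level in the eigenvalue condition must refer to the true number of nonzero rows, as it does in the original proof. If it is merely an upper bound, the assertion is false.

## 1 Introduction

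In this paper, we revisit the Bayesian estimation of the number of factors in the model

$$
Y_1,\dots,Y_n\overset{\text{iid}}{\sim}N(0,\Sigma),\qquad \Sigma=BB^\top+\psi I .
$$

Here $Y_i\in\mathbb R^p$, the noise variance $\psi$ is unknown, and the loading matrix $B$ has few nonzero rows. The number of nonzero columns of $B$ is called the *factor dimensionality*.

Pati et al. (2014) obtained posterior contraction rates for $\Sigma$ in high-dimensional sparse factor models. Gao and Zhou (2015) proved consistency of the factor dimensionality for a prior on orthogonal loadings, and Ohn and Kim (2022) did so for a prior tuned with the true sparsity. Ohn and Lin (2021) proved near consistency for a variational posterior with known noise variance. More recently, Bhattacharya and Bhattacharya (2026) ruled out underestimation for a Dirichlet process prior and left overestimation open.

Our subject is Theorem 1 of Ohn, Lin and Kim (2024), hereafter OLK, which requires neither orthogonality nor knowledge of the sparsity or the noise variance. Theirs is the only proof of it that we know. They bound the marginal likelihood from below using a lemma of Pati et al. (2014), and then bound the size of the posterior support. Next they take a test of Gao and Zhou (2015) for each candidate support and combine these tests. This gives contraction of the whole covariance matrix, from which underestimation of the dimensionality is excluded.

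We shorten this route by two observations.

- An event that is rare enough under the Bayesian joint law of parameter and data is also rare when the data come from the truth and the parameter from the posterior. The event may involve the data. Hence the usual concentration bound for a sample covariance matrix holds *around a posterior draw*, and no test has to be built.
- A missing row or factor is already visible on the true support together with one more coordinate. This block is not random, so no other support has to be considered.

The first observation rests on known ideas. Comparing the truth with a total variation neighborhood is due to Le Cam; see Le Cam (1986, Section 16.6) and the account in Kleijn (2021). Our Lemma 5 is an instance of Kleijn's remote contiguity. Giné and Nickl (2011) used concentration of estimators to prove posterior contraction, by way of tests. Two further ideas come from OLK: detecting underestimation by a null vector, and turning a bound on rows times columns into a bound on columns. Our contribution is to combine these on one block, where only textbook inequalities are needed.

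Section 2 recalls the prior, Section 3 states the results and Section 4 concludes. The entire proof of the OLK theorem is in Appendices A.1 and B. Appendix C contains the counterexamples and is not used in that proof.

### 1.1 Notation

We write $[p]=\{1,\dots,p\}$ and $L=\log(p\vee n)$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral norm, the Frobenius norm and the sum of the absolute entries. For a symmetric matrix $M$, $\lambda_k(M)$ is its $k$-th largest eigenvalue and $M_T$ is its principal submatrix indexed by $T$.

The set of nonzero rows of $B$ is $\operatorname{supp}(B)$ and its size is $\omega(B)$. The number of nonzero columns is $\xi(B)$. We write $\mathsf P_\Sigma$ for probability and expectation under the law of $Y=(Y_1,\dots,Y_n)$, and put $\hat\Sigma=n^{-1}\sum_iY_iY_i^\top$. Limits are taken as $n\to\infty$, and $a\lesssim b$ means $a=O(b)$.

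## 2 Prior distribution

Fix $A,a_1,a_2>0$. The *adaptive spike and slab* prior $\Pi$ of OLK generates $B\in\mathbb R^{p\times q}$ and $\psi$ as follows.

1. Draw $(t,k)\in[p]\times[q]$ with probability $Z^{-1}e^{-AtkL}$, where $Z$ is the normalizing constant.
2. Choose $t$ rows and $k$ columns uniformly at random. Fill their intersection with independent entries of density $\frac12e^{-|x|}$, and set all other entries to zero.
3. Independently, draw $\psi$ from the inverse gamma distribution with shape $a_1$ and rate $a_2$.

Almost surely, $\omega(B)=t$ and $\xi(B)=k$.

## 3 Asymptotic properties of the posterior distribution

### 3.1 Class of covariance matrices

Fix $\psi_0>0$. As in OLK, let $\mathcal C=\mathcal C(p,r,s,\lambda,\zeta)$ consist of the matrices $\Sigma^\star=B^\star B^{\star\top}+\psi^\star I$, with $B^\star\in\mathbb R^{p\times r}$, such that

$$
\omega(B^\star)\le s,\qquad \|\Sigma^\star\|\le\lambda,\qquad \psi^\star\ge\psi_0,
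$$

$$
\lambda_r(B^\star B^{\star\top})\ge\zeta,\qquad \|B^\star B^{\star\top}e_j\|_2\ge\zeta\quad\text{for all }j\in\operatorname{supp}(B^\star). \tag{3.1}
$$

Here $e_j$ is the $j$-th coordinate vector. The quantities $p,q,r,s,\lambda,\zeta$ may depend on $n$, with $1\le r\le q$ and $1\le s\le p$. Define

$$
\epsilon=\lambda\sqrt{\frac{srL}{n}},\qquad \rho=3+\frac{2r\log n}{L},\qquad m=s\Big(r+\frac{\rho}{A}\Big).
$$

Note that $\rho\le5r$.

OLK assume $\lambda\lesssim s$. Although their class allows $\omega(B^\star)<s$, their proof takes $\omega(B^\star)=s$: it infers from $\omega(B)<s$ that $B$ misses a row of $B^\star$. To make this reading explicit, for a constant $\kappa>0$ we put

$$
\mathcal C_\kappa=\{\Sigma^\star\in\mathcal C:\ \|\Sigma^\star\|\le\kappa\,\omega(B^\star)\}.
$$

If $\lambda\le\kappa s$, then $\mathcal C_\kappa$ contains every member of $\mathcal C$ with exactly $s$ nonzero rows. If $\lambda\le\kappa$, it is all of $\mathcal C$.

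### 3.2 Posterior consistency of the factor dimensionality

The first result holds on the whole class $\mathcal C$.

**Theorem 1.** *Assume that $r<p$, $\lambda\lesssim s$, $\epsilon=o(1)$ and $\zeta\ge c_0\epsilon$, where $c_0=30\sqrt{A+6}$. Then*

$$
\inf_{\Sigma^\star\in\mathcal C}\mathsf P_{\Sigma^\star}\Big[\Pi\big(\operatorname{supp}(B)\supseteq\operatorname{supp}(B^\star),\ \ \xi(B)\ge r,\ \ \omega(B)\xi(B)\le m\ \big|\ Y\big)\Big]\to1 .
$$

Both assertions of the OLK theorem follow at once.

**Corollary 2** (Theorem 1 of OLK). *Under the assumptions of Theorem 1, fix $\kappa,\delta>0$. If $A>A_\delta:=5/\delta$, then*

$$
\inf_{\Sigma^\star\in\mathcal C_\kappa}\mathsf P_{\Sigma^\star}\big[\Pi\big(r\le\xi(B)\le(1+\delta)r\mid Y\big)\big]\to1. \tag{3.2}
$$

*If $r\le KL/\log n$ for a constant $K$, and $A>A_0:=3+2K$, then*

$$
\inf_{\Sigma^\star\in\mathcal C_\kappa}\mathsf P_{\Sigma^\star}\big[\Pi\big(\xi(B)=r\mid Y\big)\big]\to1. \tag{3.3}
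$$

**Remark 1.** The condition $r\le p/2$ of OLK is relaxed to $r<p$. None of $c_0,A_\delta,A_0$ depends on $\psi_0,a_1,a_2$ or $\kappa$. As in the original proof, $A_0$ depends on the constant implicit in $r\lesssim L/\log n$, and $c_0$ depends on $A$. The latter dependence is unavoidable; see Appendix C.2.

The next proposition shows that $\mathcal C_\kappa$ cannot be replaced by $\mathcal C$ in Corollary 2. Thus the printed statement of OLK is false if $s$ is read merely as an upper bound.

**Proposition 3.** *Let $r=63$, $p=n$ and $q\ge64$. There are $s,\lambda,\zeta$ with $\lambda\le s$, $\epsilon\to0$ and $\zeta/\epsilon\to\infty$, and matrices $\Sigma^\star\in\mathcal C$, such that for every $A>0$,*

$$
\mathsf P_{\Sigma^\star}\big[\Pi(\xi(B)>r\mid Y)\big]\to1 .
$$

### 3.3 Posterior concentration rate of the covariance matrix

We do not need contraction of the full covariance matrix, but one union bound recovers it.

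**Theorem 4.** *Assume that $\lambda\lesssim s$ and $srL=o(n)$, and let $M=15\sqrt{A+11+10/A}$. Then*

$$
\sup_{\Sigma^\star\in\mathcal C(p,r,s,\lambda,0)}\mathsf P_{\Sigma^\star}\big[\Pi(\|\Sigma-\Sigma^\star\|>M\epsilon\mid Y)\big]\to0 .
$$

This is Theorem 3 of OLK under the added condition $srL=o(n)$. Since $\lambda\ge\psi_0$, that condition holds whenever the rate $\epsilon$ tends to zero.

## 4 Concluding remarks

In this paper, we derived consistency of the factor dimensionality from two events that are rare under the Bayesian model. One is that the loading matrix has too many nonzero entries. The other is that the sample covariance matrix is inaccurate on a fixed block.

Proposition 3 shows that the eigenvalue condition is more than a technicality. The Laplace slab favors factorizations of small $\ell_1$ norm, and these can have more columns than the rank. When the loadings are very large compared with the true sparsity, this preference outweighs the penalty on the dimensionality.

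## Appendix A: Proofs

It suffices to prove each limit along an arbitrary sequence of true matrices $\Sigma^\star$. We fix such a sequence and take $n$ large. Consider two laws of $(B,\psi,Y)$.

- Under $\mathbb P$, draw $(B,\psi)$ from the prior and then $Y$ from $\mathsf P_\Sigma$.
- Under $\mathbb Q$, draw $Y$ from $\mathsf P_{\Sigma^\star}$ and then $(B,\psi)$ from the posterior.

The theorems are statements about $\mathbb Q$. The first lemma lets us compute under $\mathbb P$ instead, and the second is standard. Both are proved in Appendix B.

**Lemma 5.** *Assume that $\lambda\lesssim s$, $srL=o(n)$ and $\Sigma^\star\in\mathcal C(p,r,s,\lambda,0)$. If events $F=F_n$ concerning $(B,\psi,Y)$ satisfy*

$$
\mathbb P(F)\le\alpha:=Z^{-1}e^{-(AL-1)m},
$$

*then $\mathbb Q(F)\to0$.*

**Lemma 6.** *For every covariance matrix $\Sigma$, every $T\subseteq[p]$ and every $0<\eta<1$,*

$$
\mathsf P_\Sigma\big(\|\hat\Sigma_T-\Sigma_T\|>\eta\|\Sigma_T\|\big)\le2\cdot9^{|T|}e^{-n\eta^2/32}.
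$$

### A.1 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Since $\lambda\ge\psi_0$ and $\epsilon\to0$, we have $srL=o(n)$, so Lemma 5 applies.

**Step 1: the number of nonzero entries.** Since $AL\ge1$ and $tk\ge t+k-1$, for every $x\ge0$ we have

$$
Z\,\Pi\big(\omega(B)\xi(B)\ge x\big)\le e^{-(AL-1)x}\sum_{t,k\ge1}e^{-(t+k-1)}\le e^{-(AL-1)x}. \tag{A.1}
$$

Taking $x=m$, Lemma 5 gives $\mathbb Q(\omega(B)\xi(B)\ge m)\to0$. Taking $x=0$ gives $Z\le1$. Together with $\rho\le 5r$, this yields $\alpha\ge e^{-(A+5)srL}$.

**Step 2: one block.** Fix $T\supseteq\operatorname{supp}(B^\star)$ with $|T|=\min(s+1,p)$. Let $\eta=6\sqrt{(A+6)srL/n}$, which tends to zero. The bound in Lemma 6 is then at most $e^{-(A+5)srL}\le\alpha$, whatever $\Sigma$ is. Consequently, with $\mathbb Q$-probability tending to one,

$$
\|\hat\Sigma_T-\Sigma_T\|\le\eta\|\Sigma_T\|\qquad\text{and}\qquad\|\hat\Sigma_T-\Sigma^\star_T\|\le\eta\lambda .
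$$

For the first inequality, integrate Lemma 6 over the prior and apply Lemma 5. For the second, apply Lemma 6 to $\Sigma^\star$.

On this event, $D:=\|\Sigma_T-\Sigma_T^\star\|$ satisfies $D\le\eta(2\lambda+D)$. Once $\eta<1/5$, it follows that

$$
2D<5\eta\lambda=c_0\epsilon\le\zeta. \tag{A.2}
$$

**Step 3: no row or factor is missed.** Put $G=(BB^\top)_T$ and $G^\star=(B^\star B^{\star\top})_T$. By (3.1), $G^\star$ has rank $r$ and $r\le s$. Hence $r<|T|$, so $G^\star$ is singular. If $G$ is also singular, then $\psi$ and $\psi^\star$ are the smallest eigenvalues of $\Sigma_T$ and $\Sigma^\star_T$. Weyl's inequality then gives $|\psi-\psi^\star|\le D$. Thus

$$
\|G-G^\star\|\le2D\qquad\text{whenever }G\text{ is singular}. \tag{A.3}
$$

If some $j\in\operatorname{supp}(B^\star)$ is not in $\operatorname{supp}(B)$, take $w=e_j\in\mathbb R^T$. If $\xi(B)<r$, then $\operatorname{rank}G<r$, and we take a unit vector $w\in\ker G\cap\operatorname{range}G^\star$. In either case $Gw=0$, while $\|G^\star w\|_2\ge\zeta$ by (3.1). So (A.3) gives $\zeta\le2D$, which is impossible when (A.2) holds. ∎

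*Proof of Corollary 2.* Apply Theorem 1 with $(s,\lambda)$ replaced by $(\omega(B^\star),\|\Sigma^\star\|)$. Its hypotheses still hold, because $\Sigma^\star\in\mathcal C_\kappa$ and $\epsilon$ does not increase. On the event in that theorem we now have $\omega(B)\ge s$, and therefore

$$
r\le\xi(B)\le m/s=r+\rho/A .
$$

Since $\rho\le5r$, this gives (3.2). If $r\le KL/\log n$ and $A>3+2K$, then $\rho/A<1$, which gives (3.3). ∎

### A.2 Proof of Theorem 4

Step 1 does not use (3.1), so $\mathbb Q(\omega(B)\le m)\to1$. Let $d=\min(p,\lfloor m\rfloor+s+1)$, so that $d\le(3+5/A)sr$. Repeat Step 2 simultaneously for all sets $T$ of size $d$, with $\eta=6\sqrt{(A+11+10/A)srL/n}$. Since $2(9p)^d\le e^{2dL}$, the union bound is again at most $e^{-(A+5)srL}$. Hence, with $\mathbb Q$-probability tending to one,

$$
\|\Sigma_T-\Sigma^\star_T\|\le5\eta\lambda/2=M\epsilon\qquad\text{for all }|T|=d .
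$$

If $d=p$, we are done. Otherwise, when $\omega(B)\le m$, some such $T$ contains both supports and an index outside them. Then $\Sigma-\Sigma^\star$ is block diagonal with blocks $\Sigma_T-\Sigma_T^\star$ and $(\psi-\psi^\star)I$. Moreover, $\psi-\psi^\star$ is a diagonal entry of the first block. So $\|\Sigma-\Sigma^\star\|=\|\Sigma_T-\Sigma^\star_T\|$. ∎

## Appendix B: Proofs of lemmas in Appendix A

### B.1 Proof of Lemma 5

Under both $\mathbb P$ and $\mathbb Q$, the conditional law of $(B,\psi)$ given $Y$ is the posterior. So $F$ has the same conditional probability $g(Y)\in[0,1]$ under both laws, and

$$
\mathbb Q(F)=\mathsf P_{\Sigma^\star}g,\qquad \mathbb P(F)=\int\mathsf P_\Sigma g\;d\Pi\ \ge\ \Pi(U)\inf_U\mathsf P_\Sigma g \tag{B.1}
$$

for any measurable set $U$ of parameters. If $\Pi(U)>0$, it follows that

$$
\mathbb Q(F)\le\frac{\mathbb P(F)}{\Pi(U)}+\sup_U d_{\mathrm{TV}}(\mathsf P_\Sigma,\mathsf P_{\Sigma^\star}), \tag{B.2}
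$$

where $d_{\mathrm{TV}}$ is the total variation distance.

Fix $S\supseteq\operatorname{supp}(B^\star)$ with $|S|=s$, and put $h=n^{-3/2}$. Let $U$ be the set of $(B,\psi)$ such that:

- $\operatorname{supp}(B)=S$ and $\xi(B)=r$;
- after its zero columns are deleted, $B$ is entrywise within $h$ of $B^\star$;
- $\psi^\star\le\psi\le\psi^\star+1/(n\sqrt p)$.

We show that both terms in (B.2) tend to zero.

*The total variation term.* We have $\lambda sr\lesssim(sr)^2=o(n^2)$. So, uniformly on $U$,

$$
\|\Sigma-\Sigma^\star\|_F\le2h\sqrt{\lambda sr}+h^2sr+1/n=o(n^{-1/2}). \tag{B.3}
$$

Because $\Sigma^\star\succeq\psi_0I$, the eigenvalues $x_j$ of $(\Sigma^\star)^{-1/2}(\Sigma-\Sigma^\star)(\Sigma^\star)^{-1/2}$ satisfy $\sum_jx_j^2=o(1/n)$. Pinsker's inequality and the bound $x-\log(1+x)\le x^2$ for $|x|\le1/2$ give

$$
2\,d_{\mathrm{TV}}^2(\mathsf P_\Sigma,\mathsf P_{\Sigma^\star})\le\mathrm{KL}(\mathsf P_\Sigma,\mathsf P_{\Sigma^\star})=\frac n2\sum_j\{x_j-\log(1+x_j)\}\le\frac n2\sum_jx_j^2\to0 .
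$$

*The prior mass term.* A Laplace variable falls within $h$ of a number $b$ with probability at least $he^{-|b|-1}$. The density of $\psi$ on $[\psi_0,\lambda+1]$ is at least $c(1+\lambda)^{-a_1-1}$ for a constant $c>0$. Hence

$$
Z\,\Pi(U)\ge e^{-AsrL}p^{-s}\cdot h^{sr}e^{-\|B^\star\|_1-sr}\cdot\frac{c(1+\lambda)^{-a_1-1}}{n\sqrt p}. \tag{B.4}
$$

By the Cauchy–Schwarz inequality in each column, $\|B^\star\|_1\le r\sqrt{s\lambda}=O(sr)$. Also $\log(1+\lambda)=O(s)$ and $p^sn\sqrt p\le e^{3sL}$. Therefore

$$
Z\,\Pi(U)\ge\exp\{-AsrL-3sL-\tfrac32sr\log n-O(sr)\}.
$$

Since $AmL=AsrL+3sL+2sr\log n$ and $m=O(sr)$, we conclude that

$$
\alpha/\Pi(U)\le\exp\{-\tfrac12sr\log n+O(sr)\}\to0 .\qquad∎
$$

### B.2 Proof of Lemma 6

The unit sphere of $\mathbb R^T$ has a $1/4$-net $\mathcal N$ with at most $9^{|T|}$ points (Vershynin, 2018, Corollary 4.2.13). Let $E=\hat\Sigma_T-\Sigma_T$. Moving a unit vector $w$ to its nearest net point changes $w^\top Ew$ by at most $\|E\|/2$. Hence $\|E\|\le2\max_{w\in\mathcal N}|w^\top Ew|$.

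For a fixed $w$, the variable $w^\top Ew$ has the law of $(w^\top\Sigma_Tw)(\chi_n^2/n-1)$. For $0<t<1$, the probability that $|\chi^2_n/n-1|\ge t$ is at most $2e^{-nt^2/8}$ (Wainwright, 2019, Example 2.11). Take $t=\eta/2$ and sum over $\mathcal N$. ∎

## Appendix C: Counterexamples

### C.1 Proof of Proposition 3

Let $\mathbf 1\in\mathbb R^r$ be the vector of ones and let $H=I+\mathbf 1\mathbf 1^\top$. The $r\times(r+1)$ matrix $[I,\mathbf 1]$ satisfies $[I,\mathbf 1][I,\mathbf 1]^\top=H$ and has $\ell_1$ norm $2r$.

*Claim: for $r=63$, every square matrix $X$ with $XX^\top=H$ has $\|X\|_1>2r$.*

Suppose that $\|X\|_1\le2r$. For the columns $x_k$ of $X$, put $b_k=\|x_k\|_1$ and $\sigma_k=|\mathbf 1^\top x_k|\le b_k$. Order the columns so that $\sigma_1$ is the largest. All singular values of $X$ are at least one, so $b_k\ge1$. Since $\sum_k\sigma_k^2=\mathbf 1^\top H\mathbf 1=r+r^2$,

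$$
r^2=\sum_k(\sigma_k+1)(\sigma_k-1)\le(\sigma_1+1)\sum_k(b_k-1)\le(\sigma_1+1)r .
$$

Thus $b_1\ge\sigma_1\ge r-1$, and so $\sum_{k\ge2}(b_k-1)\le2$. Now $|\det X|=\sqrt{r+1}$ and $X^{-1}\mathbf 1=X^\top\mathbf 1/(r+1)$. Cramer's rule and the permutation expansion of the determinant give

$$
\frac{62}{8}\le\frac{\sigma_1}{\sqrt{r+1}}=\big|\det[\mathbf 1,x_2,\dots,x_r]\big|\le\prod_{k\ge2}b_k\le e^2<7.4 .
$$

This contradiction proves the claim. By compactness, there is then $\gamma>0$ such that, for square $X$,

$$
\|XX^\top-H\|\le\gamma\quad\Longrightarrow\quad\|X\|_1\ge2r+\gamma. \tag{C.1}
$$

Let $\tau=n^{1/10}$. Let $B^\star$ equal $\tau H^{1/2}$ in its first $r$ rows and zero elsewhere, and set

$$
\psi^\star=\psi_0,\qquad\lambda=\psi_0+64\tau^2,\qquad s=\lceil\lambda\rceil,\qquad\zeta=\tau^2 .
$$

Then $\Sigma^\star\in\mathcal C$ and $\epsilon=O(n^{-1/5}\sqrt{\log n})$. Theorem 1 gives $\mathbb Q(\xi(B)<r)\to0$, so it remains to exclude $\xi(B)=r$.

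When $\xi(B)=r$, let $W$ be the square matrix formed by the first $r$ rows and the nonzero columns of $B$. In this case $G$ is singular. So whenever (A.2) holds, (A.3) gives $\|WW^\top-\tau^2H\|\le c_0\epsilon\to0$. By (C.1) applied to $W/\tau$, it suffices to prove $\mathbb Q(F)\to0$ for

$$
F=\{\xi(B)=r,\ \|W\|_1\ge(2r+\gamma)\tau\}.
$$

Under the prior, given the selected rows and columns, $\|W\|_1$ is a sum of at most $r^2$ independent standard exponential variables. Markov's inequality for $\exp\{(1-1/\tau)\|W\|_1\}$ gives

$$
\mathbb P(F)\le\tau^{r^2}e^{-(2r+\gamma)(\tau-1)}=e^{-(2r+\gamma)\tau+O(\log n)} .
$$

Let $B^\dagger\in\mathbb R^{p\times(r+1)}$ equal $\tau[I,\mathbf 1]$ in its first $r$ rows and zero elsewhere. It yields the same $\Sigma^\star$, and $\|B^\dagger\|_1=2r\tau$. Construct $U$ as in Appendix B.1, with $(s,r,B^\star)$ replaced by $(r,r+1,B^\dagger)$.

Then (B.3) still holds, so the total variation term in (B.2) tends to zero. Moreover, (B.4) and $Z\le1$ give $\Pi(U)\ge e^{-2r\tau-O(\log n)}$. Hence

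$$
\mathbb Q(F)\le e^{-\gamma\tau+O(\log n)}+o(1)\to0 .\qquad∎
$$

### C.2 The constant $c_0$ must depend on $A$

Fix any $c_0>0$. Take $p=n$, $r=s=\lambda=2$, $\psi^\star=\psi_0=1$, $\zeta=c_0\epsilon$ and $B^\star=\sqrt\zeta\,[e_1,e_2]$. Then $n\zeta^2=16c_0^2\log n$.

Construct $U$ as in Appendix B.1, but around the zero loading matrix, with one row and one column. By (A.1) and (B.4), $\Pi(\xi(B)\ge2)/\Pi(U)\lesssim n^{4-A}$.

On $U$ we have $\Sigma\succeq I$ and $\|\Sigma-\Sigma^\star\|_F\le\sqrt2\,\zeta+2/n$. So, for large $n$, the eigenvalues $y_j$ of $\Sigma^{-1/2}(\Sigma^\star-\Sigma)\Sigma^{-1/2}$ satisfy $\sum_jy_j^2\le3\zeta^2$, and

$$
\mathsf P_\Sigma\big[(d\mathsf P_{\Sigma^\star}/d\mathsf P_\Sigma)^2\big]=\prod_j(1-y_j^2)^{-n/2}\le e^{3n\zeta^2}=n^{48c_0^2}.
$$

The Cauchy–Schwarz inequality and (B.1) now give $\mathbb Q(\xi(B)\ge2)^2\lesssim n^{48c_0^2+4-A}$. Thus the posterior underestimates $r$ whenever $A>48c_0^2+4$. ∎
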